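# Maximum-A-Posteriori Recovery with Prior Information in the Sparse Limit: Exact Distortion, Decoupling and Optimal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic squared error of the global minimizer of least squares with a non-convex, block-dependent penalty. The signal has finitely many blocks, whose sparsity factors $\rho_j$ tend to zero with comparable logarithms. The number of measurements is proportional to the entropy of the support. The noise is Gaussian, and the matrix is right-rotationally invariant and well conditioned. The penalties are nondecreasing concave functions of the squared entry which grow at least linearly at the origin. They include the weighted zero-norm, weighted $\ell_p$-norms with $p\le1$, SCAD and MCP. We prove that the optimal cost, the distortion and an asymmetric decoupling property all follow from one explicit scalar potential. The result can differ from the replica symmetric prediction. For amplitudes with positive densities, the optimal block weights for $\ell_p$ recovery, $0\le p\le1$, are proportional to $(\log 1/\rho_j)^{1-p/2}$, whatever the densities, the spectrum and the noise level. If moreover the spectrum is flat and the noise is not negligible, then a smaller $p$ gives a strictly smaller error after tuning.

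## 1. Introduction

A sparse vector $x\in\mathbb R^N$ is to be recovered from
$$y=Ax+z,\qquad A\in\mathbb R^{K\times N},\quad z\sim\mathcal N(0,\lambda_0I_K).\tag{1}$$
When some entries are known to be active more often than others, maximum-a-posteriori (MAP) estimation penalizes the entries unequally. Bereyhi and Müller [1] analyzed such estimators for rotationally invariant matrices by the replica method, extending [2, 3]. They predicted an index-dependent decoupling into scalar estimators, and observed numerically that weighted zero-norm recovery gains much from good weights. Their work leaves three questions. What is the true distortion of the non-convex estimator? How do the best weights depend on the prior? How does weighted $\ell_p$ recovery depend on $p$? For uniform weights, the last question was studied in [4], again by the replica method.

The choice of weights is well understood for noise-free $\ell_1$ recovery [5–7]. Exact error formulas are proved for convex penalties [8, 9] and for some non-convex problems with Lipschitz proximal maps [10]. Discontinuous proximal maps were recently treated in [11], which tracks a message passing algorithm whose fixed points are stationary points. For global minimizers under concave penalties there are order-wise error bounds [12]. Sharp results at sublinear sparsity are known for binary signals [13, 14].

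In this paper we answer the three questions in the limit of vanishing sparsity factors, under assumptions (A1)–(A3) below. The second answer needs positive amplitude densities. The third also needs a flat spectrum and non-negligible noise. The results include the overfitting phase, in which the minimizer fits part of the residual with wrong columns. To our knowledge, the exact error in this phase was not known even for the unweighted zero-norm and a Gaussian matrix.

The proof does not use replicas. It borrows the representation of penalties as minima of quadratics [15] and the union bound over all initial segments used for the generalized random energy model [16]. The matching construction adapts the successive encoder of sparse regression codes [17], with orthogonal updates in the spirit of [18]. The step which joins these is a Gaussian martingale built from the resolvent of $AA^{\mathsf T}$.

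## 2. Problem Formulation

Partition $[N]$ into a fixed number $J$ of blocks of sizes $N_j$, and let $j(n)$ be the block containing $n$. The entries of $x$ are independent, with law $\rho_jq_j+(1-\rho_j)\delta_0$ in block $j$. Each $q_j$ is a fixed probability density with finite second moment, and $X_j\sim q_j$. The support of $x$ is $S$. The variables $x$, $A$ and $z$ are independent. For fixed $\lambda>0$, the cost is
$$\mathcal E(v)=\frac1{2\lambda}\|y-Av\|^2+u(v),\qquad u(v)=\sum_{n=1}^Nu_{j(n)}(v_n).\tag{2}$$
We make the following assumptions as $N\to\infty$.

**(A1) Sparse limit.** There is $L\to\infty$ such that $M:=K/L\to\infty$ and
$$\frac{\log(1/\rho_j)}L\to\eta_j\in(0,\infty),\qquad \frac{N_j\rho_j}M\to\kappa_j\in(0,\infty),\qquad L\lambda_0\to\sigma^2\in[0,\infty).$$

**(A2) Matrix.** For every orthogonal $O$, the matrices $AO$ and $A$ have the same law. With probability tending to one, the eigenvalues of $\Sigma:=(K/N)AA^{\mathsf T}$ lie in a fixed compact subset of $(0,\infty)$. Their empirical law converges weakly, in probability, to a deterministic law $\pi$.

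**(A3) Penalties.** We have $u_j(v)=F_j(v^2)$, where $F_j$ is a fixed concave nondecreasing function on $[0,\infty)$ with $F_j(0)=0$. A jump at zero is allowed. Moreover, $u_j(v)\ge c_0\min\{|v|,1\}$ for some $c_0>0$.

Under (A1), the signal has of order $M$ non-zero entries, and the entropy of its support is asymptotic to $K\sum_j\kappa_j\eta_j$. The signal-to-noise ratio is of order one when $\sigma>0$. Since $L$ may grow arbitrarily slowly, (A1) covers the proportional regime of [1] followed by the limit $\rho_j\to0$. It also covers $N^a$ non-zero entries with $0<a<1$.

Matrices with independent $\mathcal N(0,1/K)$ entries satisfy (A2) with $\pi=\delta_1$, and so do scaled random row-orthogonal matrices. We call this spectrum *flat*. Assumption (A3) holds for every non-zero, nondecreasing concave function of $|v|$ which vanishes at zero, with or without an added ridge term.

**Definition 1 (Weighted Distortion).** A *MAP estimate* is any $\hat x$ such that $(\mathcal E(\hat x)-\inf\mathcal E)/M\to0$ in probability. In particular, every global minimizer is a MAP estimate. For $w\in\mathbb R^J$, its weighted distortion is
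$$\mathsf D_w=\frac1M\sum_{n=1}^Nw_{j(n)}(\hat x_n-x_n)^2 .$$

## 3. Asymptotic Performance

### 3.1. Asymptotic Weighted Distortion

For $\theta>0$, let
$$m_j(x;\theta)=\min_v\Big\{\frac{(x-v)^2}{2\theta}+u_j(v)\Big\},$$
and let the scalar estimator $g_j(x;\theta)$ be a minimizer. It lies between $0$ and $x$ and is nondecreasing in $x$. It is therefore unique for all but countably many $x$. Put
$$d_j(\theta)=\kappa_j\,\mathbb E\,(X_j-g_j(X_j;\theta))^2,\qquad d(\theta)=\sum_jd_j(\theta).$$
These functions are continuous and nondecreasing. Zero is a minimizer exactly when $|x|\le t_j(\theta)$, where
$$t_j(\theta)=\inf_{v>0}\Big\{\frac{\theta u_j(v)}v+\frac v2\Big\}.$$
Define
$$T(\theta)=\min_j\frac{t_j(\theta)^2}{2\eta_j},\qquad \Gamma(\theta)=\frac{2T(\theta)}\theta-T'(\theta).\tag{3}$$
A block which attains this minimum is called *critical* at $\theta$. Section 5.1 shows that $\Gamma$ exists and is nonnegative outside a countable set.

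The matrix enters through two functions of $\chi\ge0$:
$$\frac1{\theta(\chi)}=\int\frac{s\,\pi(ds)}{\lambda+\chi s},\qquad Z(\chi)=\frac{\sigma^2}2\int\frac{\pi(ds)}{\lambda+\chi s}.$$
The potential is
$$\Psi(\chi)=\sum_j\kappa_j\,\mathbb E\,m_j(X_j;\theta(\chi))+Z(\chi)+\int_0^\chi\frac{T(\theta(\chi'))}{2\,\theta(\chi')^2}\,d\chi'.\tag{4}$$
It is continuous and tends to infinity (Section 5.1), so its minimizers form a nonempty compact set.

**Theorem 1.** *Assume (A1)–(A3). Then $\inf\mathcal E/M\to\min\Psi$ in probability. For every MAP estimate there is a possibly random minimizer $\hat\chi$ of $\Psi$ such that*
$$\frac{\|\hat x-x\|^2}M=\mathsf{mse}(\hat\chi)+o_P(1),\qquad \mathsf{mse}(\chi):=d(\theta(\chi))+\int_0^\chi\Gamma(\theta(\chi'))\,d\chi'.\tag{5}$$
*More generally, suppose that for almost every $\theta$ the critical blocks share one distortion weight $w(\theta)$. Then*
$$\mathsf D_w=\sum_jw_jd_j(\theta(\hat\chi))+\int_0^{\hat\chi}w(\theta(\chi))\,\Gamma(\theta(\chi))\,d\chi+o_P(1).\tag{6}$$
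*The sum is the contribution of $S$, and the integral is that of the false positives.*

The proof is given in Section 5. When $\Psi$ has a single minimizer, the limits are deterministic.

Differentiating (4) gives
$$\Psi'(\chi)=\frac{T(\theta)-\theta_0}{2\theta^2},\qquad \theta_0:=\theta^2\int\frac{\sigma^2s+d(\theta)s^2}{(\lambda+\chi s)^2}\,\pi(ds),\qquad\theta=\theta(\chi).\tag{7}$$
Here $\theta$ and $\theta_0/L$ take the roles of the estimation parameter and the effective noise variance in [1]. If $\hat\chi>0$, then $t_j^2=2\eta_j\theta_0$ in the critical blocks. Their thresholds thus settle at $\sqrt{2\log(1/\rho_j)}$ effective standard deviations. Unlike in the replica symmetric equations, $\theta_0$ contains only the error on the support.

### 3.2. Asymmetric Decoupling Property

Write $\beta_p=2(1-p)/(2-p)$. For the penalty $c|v|^p$, the scalar estimator jumps from $0$ to $\beta_pt$ at its threshold $t$.

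**Theorem 2.** *Under (A1)–(A3), the following hold with the same $\hat\chi$ as in Theorem 1.*

*(a) On the support, the estimate decouples entry by entry:*
$$\frac1M\sum_{n\in S}\big(\hat x_n-g_{j(n)}(x_n;\theta(\hat\chi))\big)^2=o_P(1).$$

*(b) Let $u_j(v)=c_j|v|^p$ with $0<p<1$. For every bounded Lipschitz function $\varphi$,*
$$\frac1M\sum_{n\notin S}\hat x_n^2\,\varphi\Big(\frac{|\hat x_n|}{\sqrt{\eta_{j(n)}}}\Big)=\int_0^{\hat\chi}\Gamma(\theta(\chi))\,\varphi\Big(\beta_p\sqrt{2T(\theta(\chi))}\Big)\,d\chi+o_P(1).$$

Suppose that $\hat\chi>0$ in part (b). Then the energy of the false positives is spread continuously over magnitudes below $\beta_pt_j(\theta(\hat\chi))$. The scalar estimator of part (a) never outputs these values. One scalar estimator per block describes the support, whereas the false positives follow the jumps of a continuum of scalar estimators.

## 4. Applications of the Main Results

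Throughout this section, (A1)–(A3) hold and every $q_j$ is positive on $\mathbb R$. The *limit errors* of a scheme are the values of $\mathsf{mse}$ at the minimizers of its potential. One scheme *outperforms* another if each of its limit errors is strictly below each limit error of the other. By Theorem 1, it then has the smaller squared error with probability tending to one.

### 4.1. Optimal Weights for Non-uniform Sparse Signals

Let $u_j(v)=c_j|v|^p$ with $c_j>0$ and $0\le p\le1$, where $|v|^0=\mathbf 1\{v\ne0\}$. By scaling, $t_j(\theta)=C_p(\theta c_j)^{1/(2-p)}$ for a constant $C_p$. Hence
$$T(\theta)=\frac{C_p^2}2(\theta c_*)^{2/(2-p)},\qquad\Gamma(\theta)=\beta_p\frac{T(\theta)}\theta,\qquad c_*:=\min_j\frac{c_j}{\eta_j^{1-p/2}}.\tag{8}$$
For a flat spectrum we have $\theta=\lambda+\chi$, and (5) becomes
$$\mathsf{mse}=d(\theta)+(1-p)\big(T(\theta)-T(\lambda)\big).$$

**Theorem 3.** *Under the assumptions of this section, let $0\le p\le1$. If $(c_j)$ is not proportional to $(\eta_j^{1-p/2})$, then the weights $c_j^\circ=c_*\eta_j^{1-p/2}$ outperform $(c_j)$ at the same $\lambda$.*

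**Proof.** By (8), the two schemes have the same $T$ and $\Gamma$. We have $c_j^\circ\le c_j$ for all $j$, with strict inequality for some $j$. The scalar error $|x-g_j(x;\theta)|$ is nondecreasing in $c_j$, and it increases strictly for $x$ between the two thresholds. Thus $d^\circ(\theta)<d(\theta)$ for every $\theta$. By (7), $\Psi-\Psi^\circ$ is strictly decreasing.

Let $\chi$ minimize $\Psi$ and let $\chi^\circ$ minimize $\Psi^\circ$. Then $(\Psi-\Psi^\circ)(\chi)\le(\Psi-\Psi^\circ)(\chi^\circ)$, so $\chi\ge\chi^\circ$. Since $\theta(\cdot)$ is increasing and $\Gamma\ge0$, we get $\mathsf{mse}(\chi)\ge\mathsf{mse}(\chi^\circ)>\mathsf{mse}^\circ(\chi^\circ)$. ∎

The rule $c_j\propto(\log1/\rho_j)^{1-p/2}$ needs no knowledge of the amplitudes, the noise or the spectrum. At $p=0$ it gives the log-odds weights. At $p=1$ it agrees with the sparse limit of the noise-free rule in [6, 7].

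**Example 1.** For weighted zero-norm recovery, $T(\theta)=c_*\theta$. With $\theta=\theta(\chi)$,
$$\Psi(\chi)=\sum_j\kappa_j\,\mathbb E\min\Big\{\frac{X_j^2}{2\theta},c_j\Big\}+Z(\chi)+\frac{c_*}2\int\log\Big(1+\frac{\chi s}\lambda\Big)\pi(ds),$$
$$\mathsf{mse}(\chi)=\sum_j\kappa_j\,\mathbb E\big[X_j^2\,\mathbf 1\{X_j^2<2\theta c_j\}\big]+c_*\chi .$$
Asymptotically, all the energy of the false positives lies in the blocks with the smallest $c_j/\eta_j$.

We compare this with the replica symmetric solution for a Gaussian matrix. Let $\zeta\sim\mathcal N(0,\tau/L)$ and $\mathrm g_n=g_{j(n)}(x_n+\zeta;\theta)$. In our normalization, the equations of [1, Proposition 1] are
$$\tau=L\lambda_0+D,\qquad D=\frac1M\sum_n\mathbb E(\mathrm g_n-x_n)^2,\qquad\tau\Big(1-\frac\lambda\theta\Big)=\frac1M\sum_n\mathbb E(\mathrm g_n-x_n)\zeta .$$
Suppose that $c_*\lambda<\sigma^2+d(\lambda)$. This includes the log-odds choice $c_j=\eta_j$, $\lambda=\sigma^2>0$. We claim that every sequence of solutions with $\theta\ge\lambda$ has $D\to\infty$.

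Assume instead that $D$ is bounded along a subsequence. Write $D=D_0+D_1$ for the contributions of $x_n=0$ and $x_n\neq0$. Hard thresholding satisfies $g(\zeta)\zeta=g(\zeta)^2$. By the Cauchy–Schwarz inequality, the right side of the third equation is therefore $D_0+o(1)$. Hence
$$\tau\lambda/\theta=\sigma^2+D_1+o(1)\ge\sigma^2+d(\lambda)-o(1).$$
It follows that $c_*\theta/\tau\le1-c$ eventually, for some $c>0$. In a critical block, $\mathbb P(|\zeta|>t_j)\ge e^{-(1-c)\eta_jL-o(L)}$, while $N_j/M=e^{\eta_jL+o(L)}$. Thus $D_0\to\infty$, a contradiction.

The true normalized error is bounded in probability by Theorem 1. The replica symmetric formula therefore fails in this range.

### 4.2. Choice of the Exponent

**Theorem 4.** *Under the assumptions of this section, let the spectrum be flat and let $\sigma>0$. For every $p\in[0,1)$ there is $\lambda_p$ such that $\ell_p$ recovery with weights $\eta_j^{1-p/2}$ and parameter $\lambda_p$ outperforms $\ell_{p'}$ recovery for every $p'\in(p,1]$, with any block weights and any $\lambda$.*

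**Proof.** By Theorem 3, we may give both schemes their optimal weights. Then $t_j=\sqrt{2\eta_jT}$ in every block, and we use $T$ as the variable. Write $d^{(p)}(T)$ for $d$. By (7) and (8), up to a positive factor and an additive constant, $\Psi$ is the restriction to $[T(\lambda),\infty)$ of a function $\Phi_p$ with
$$\Phi_p'(T)=\big(T-\sigma^2-d^{(p)}(T)\big)\,T^{p/2-2}.$$
This derivative is negative for small $T$ and positive for large $T$. Let $T_p$ be the largest global minimizer of $\Phi_p$, and choose $\lambda_p$ with $T(\lambda_p)=T_p$. The only limit error is then $d^{(p)}(T_p)$.

We next show that $d^{(p')}>d^{(p)}$. Scale the threshold to one. For inputs above one, the $\ell_p$ estimator is the inverse of the increasing function
$$H_p(v)=v+B_pv^{p-1},\qquad v\ge\beta_p,$$
where $B_p\ge0$ is fixed by $H_p(\beta_p)=1$. Since $\beta_{p'}<\beta_p$, we have $H_{p'}(\beta_p)>1$. So $B_{p'}v^{p'-1}>B_pv^{p-1}$ at $v=\beta_p$, and hence for all larger $v$. The $\ell_{p'}$ estimator thus shrinks every input above the threshold strictly more, which proves the inequality.

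For $T_1<T_p$, the second mean value theorem gives $T_2\in[T_1,T_p]$ with
$$\Phi_{p'}(T_p)-\Phi_{p'}(T_1)<\int_{T_1}^{T_p}T^{(p'-p)/2}\,\Phi_p'(T)\,dT=T_p^{(p'-p)/2}\big(\Phi_p(T_p)-\Phi_p(T_2)\big)\le0 .$$
So every minimizer of $\Phi_{p'}$ on a half-line $[T(\lambda),\infty)$ is at least $T_p$. Its limit error is at least $d^{(p')}(T_p)>d^{(p)}(T_p)$. ∎

At fixed sparsity, the replica analysis in [4] predicts that $p=1$ becomes best when the noise is large. By Theorem 4, no such reversal occurs in the sparse limit at any fixed $\sigma>0$.

### 4.3. Signals with Several Prior States

Gaussian amplitudes with block-dependent variances lead to $u_j(v)=c_j\mathbf 1\{v\ne0\}+\psi_jv^2$. In this case,
$$T(\theta)=\min_j\frac{c_j}{\eta_j}\,\theta\,(1+2\psi_j\theta),$$
and $\Gamma=c_j/\eta_j$ for the critical block. The critical block may now change with $\theta$. Suppose that the pairs $(c_j/\eta_j,\psi_j)$ are distinct. By (6), the false positives of block $j$ have normalized energy equal to $c_j/\eta_j$ times the length of the part of $[0,\hat\chi]$ on which $j$ is critical.

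## 5. Large-System Analysis

We write "whp" for "with probability tending to one". Constants $C$ depend only on the model and may change from line to line. Put $\eta_n=\eta_{j(n)}$ for an index $n$, and $\eta(\mathcal T)=\sum_{n\in\mathcal T}\eta_n$ for a set of indices. Put $\|f\|_\Sigma^2=f^{\mathsf T}\Sigma f$.

### 5.1. Preliminaries

**Reduction to Gaussian columns.** Let $G\in\mathbb R^{K\times N}$ have independent $\mathcal N(0,1/K)$ entries. By rotational invariance we may take
$$A=\Sigma^{1/2}\big((K/N)GG^{\mathsf T}\big)^{-1/2}G,$$
with $G$ independent of $\Sigma$. Assumption (A1) gives $K/N\to0$, so $A=(I+R)\Sigma^{1/2}G$ with $\|R\|\to0$ in probability. Then
$$y-Av=(I+R)\big(z+\Sigma^{1/2}G(x-v)\big)-Rz .$$
Whp, $|S|$, $\|x\|^2$, $\|z\|^2$ and $\mathcal E(0)$ are at most $CM$. The costs for $A$ and $\Sigma^{1/2}G$ therefore differ by $o_P(M)$ wherever either is $O(M)$, and they have the same MAP estimates.

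From now on $A=\Sigma^{1/2}G$, and we condition on $\Sigma$. The columns $a_n$ are independent with law $\mathcal N(0,\Sigma/K)$. Put
$$Q(\chi)=(\lambda I+\chi\Sigma)^{-1},\qquad\nu_K(\chi)=\frac{\operatorname{tr}\Sigma Q(\chi)}{2K},\qquad\nu(\chi)=\frac1{2\theta(\chi)} .$$
The function $\nu$ is strictly decreasing, and $\nu_K\to\nu$ uniformly on compact sets.

**Penalties as minima of quadratics.** Let $\mathcal P_j$ be the set of pairs $(\gamma,\psi)\in[0,\infty)^2$ such that $u_j(v)\le\eta_j\gamma+\psi v^2$ for all $v$. By (A3), every such pair has $\gamma>0$, and at each $v\ne0$ some pair gives equality. For $\nu=1/(2\theta)$, exchanging two infima gives
$$\frac{t_j(\theta)}\theta=\inf_{v>0}\Big\{\frac{u_j(v)}v+\nu v\Big\}=2\sqrt{\eta_jW_j(\nu)},\qquad W_j(\nu):=\inf_{(\gamma,\psi)\in\mathcal P_j}\gamma(\nu+\psi).\tag{9}$$
The function $W=\min_jW_j$ is positive, concave and nondecreasing on $(0,\infty)$, and
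$$W(\nu)=\frac{T(\theta)}{2\theta^2},\qquad W'(\nu)=\Gamma(\theta).$$
Concavity gives $1/(C(1+\chi))\le W(\nu(\chi))\le C$. In particular, $\Psi(\chi)\to\infty$.

**Counting.** We have $\binom{N_j}m\le(N_j/M)^me^M$ and $\log(N_j/M)=\eta_jL+o(L)$. Since $ML=K$, for each fixed $a$,
$$\sum_{|\mathcal T|\le aM}e^{-L\eta(\mathcal T)}\le e^{o(K)}.\tag{10}$$

**Lemma 1.** *Fix $a,\delta>0$ and $\chi\ge0$. There are constants $c_a,C_\delta>0$ such that the following hold whp.*

*(i) For every $\mathcal T$ with $\eta(\mathcal T)\le aM$, the singular values of the column submatrix $G_{\mathcal T}$ lie in $[c_a,\,2+\sqrt{2a}]$.*

*(ii) For every $e\in\mathbb R^N$, with $\Lambda(e)=M^{-1}\sum_n\sqrt{\eta_n}\,|e_n|$,*
$$\|Ge\|/\sqrt M\le(\sqrt2+\delta)\Lambda(e)+C_\delta\|e\|_\infty .$$

*(iii) For every $h$ supported on $S$ with $\|h\|^2\le aM$, the vector $r=(z+Ah)/\sqrt M$ satisfies*
$$\big|\tfrac12r^{\mathsf T}Q(\chi)r-Z(\chi)-\nu(\chi)\|h\|^2/M\big|\le\delta .$$

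**Proof.** (i) By (10), there are at most $e^{aK+o(K)}$ such sets. The upper bound follows from the estimate [19]
$$\mathbb P\big(\|G_{\mathcal T}\|>1+\sqrt{|\mathcal T|/K}+t\big)\le e^{-Kt^2/2}.$$
For a fixed unit vector $h$ we have $\mathbb P(\|Gh\|\le2c)\le(4ec^2)^{K/2}$. The unit sphere of $\mathbb R^{\mathcal T}$ has a net of mesh $c/(2+\sqrt{2a})$ with $e^{O(M)}=e^{o(K)}$ points. For small $c$, a union bound gives the lower bound with $c_a=c$.

(ii) We use the block decomposition of [20]. Choose $a'$ with $(2+\sqrt{2a'})/\sqrt{a'}<\sqrt2+\delta$. Sort the indices by decreasing $|e_n|/\sqrt{\eta_n}$, and cut them into maximal consecutive groups $\mathcal T_i$ with $\eta(\mathcal T_i)\le a'M$. Then $\|e_{\mathcal T_1}\|\le C\sqrt{a'M}\,\|e\|_\infty$, and
$$\|e_{\mathcal T_{i+1}}\|\le\frac{\sqrt{a'M}}{a'M-\max_j\eta_j}\sum_{n\in\mathcal T_i}\sqrt{\eta_n}\,|e_n| .$$
Apply (i) to each group and sum.

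(iii) Since $|S|=o(K)$, the Hanson–Wright inequality on a $1/4$-net of the unit sphere of $\mathbb R^S$ gives $\|A_S^{\mathsf T}QA_S-2\nu_KI\|\to0$ in probability. Second moments give $\|A_S^{\mathsf T}Qz\|^2=o_P(M)$ and $z^{\mathsf T}Qz/(2M)\to Z(\chi)$. Expanding the quadratic form proves the claim. ∎

As a consequence, whp,
$$\|v\|^2\le CM\qquad\text{whenever }\mathcal E(v)\le\mathcal E(0)+M.\tag{11}$$
Indeed, let $e$ consist of the entries of $v$ with modulus below one. By (A3), $\|e\|^2\le\|e\|_1\le CM$, and $v-e-x$ has at most $CM$ non-zero entries. The bound on the cost and part (ii) give $\|G(v-e-x)\|\le C\sqrt M$. Part (i) now yields (11).

### 5.2. Upper Bound on the Optimal Cost

Fix a minimizer $\chi_*$ of $\Psi$ and $\delta\in(0,1/2)$. Start with $v_n=g_{j(n)}(x_n;\theta(\chi_*))$ on $S$ and $v_n=0$ elsewhere. We add false positives one at a time, while lowering a parameter $\chi$ from its initial value $\chi_*$. At each stage put
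$$r=(y-Av)/\sqrt M,\qquad f=Q(\chi)r,\qquad Y=\tfrac12r^{\mathsf T}Q(\chi)r .$$
By Lemma 1(iii) and the law of large numbers, the initial value $Y_0$ satisfies
$$Y_0+\frac{u(v_S)}M+\int_0^{\chi_*}W(\nu(\chi))\,d\chi\to\min\Psi\tag{12}$$
in probability.

By compactness, there is a finite list of triples $(j,\gamma,\psi)$, with $(\gamma,\psi)\in\mathcal P_j$, such that for each $\chi\in[0,\chi_*]$ one of them satisfies
$$\gamma(\nu(\chi)+\psi)\le W(\nu(\chi))+\delta .$$
In block $j$, form $K$ disjoint groups of $\lfloor N_j/(2K)\rfloor=e^{\eta_jL+o(L)}$ indices outside $S$.

Stop if $\chi\le\delta$ or $\|f\|_\Sigma\le\delta$. Otherwise, take a triple suited to $\chi$ and an unused group of its block. Given the past, the variables $\sqrt K f^{\mathsf T}a_n/\|f\|_\Sigma$ in this group are independent standard Gaussians. Let $\zeta$ be the largest, attained at $n$. Then
$$a_n=\frac{\zeta\,\Sigma f}{\sqrt K\|f\|_\Sigma}+a^\perp,\qquad f^{\mathsf T}a^\perp=0 .$$
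The vector $a^\perp$ is centered Gaussian, independent of $\zeta$, with covariance at most $\Sigma/K$.

Call the step successful if $1-\delta\le\zeta^2/(2\eta_jL)\le2$. This has conditional probability tending to one. An unsuccessful step changes nothing. In a successful step, set
$$v_n=\frac{\sqrt M\,\gamma\zeta}{\sqrt K\|f\|_\Sigma},\qquad\Delta=\frac{v_n^2}{M\gamma}=\frac{\gamma\zeta^2}{K\|f\|_\Sigma^2},$$
and replace $\chi$ by $\chi-\Delta$. For fixed $\delta$ we have $\Delta=O(1/M)$, so $\chi$ stays positive. The new residual is $Q(\chi-\Delta)^{-1}f-v_na^\perp/\sqrt M$. Therefore
$$Y_{\rm new}=Y-\frac{\gamma\zeta^2}{2K}+\frac{\gamma\Delta}2\,(a^\perp)^{\mathsf T}Q(\chi-\Delta)\,a^\perp .$$
By Gaussian concentration, whp the last term is at most $\Delta(\gamma\nu(\chi)+\delta)$ in all of the first $K$ steps. Add $\psi v_n^2/M=\gamma\psi\Delta$ and sum over the successful steps. Since $W(\nu(\chi))$ is nonincreasing in $\chi$, at every stage
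$$Y+\frac1M\sum\big((1-\delta)\eta_j\gamma+\psi v_n^2\big)\le Y_0+\int_0^{\chi_*}W(\nu(\chi))\,d\chi+2\delta\chi_*\le C.\tag{13}$$
Thus there are only $O(M)=o(K)$ successful steps, and whp the procedure stops within $K$ steps.

If it stops with $\chi\le\delta$, then $\|r\|^2/(2\lambda)\le(1+C\delta)Y$. Otherwise $\|r\|\le C\delta$. In both cases, (12), (13) and $u_j(v_n)\le\eta_j\gamma+\psi v_n^2$ give, whp,
$$\inf\mathcal E/M\le\min\Psi+C\delta.\tag{14}$$

### 5.3. Lower Bound with Remainder Terms

Fix $\delta\in(0,1)$. Choose $b\in(0,\delta]$ with $C_\delta b\le\delta$, and then $\varepsilon\le\delta b^2$ such that $b/\varepsilon$ is an integer. The bounds below hold whp, simultaneously for all $v$ with $\mathcal E(v)\le\mathcal E(0)+M$.

**Step 1: Rounding.** Let $e$ consist of the entries of $v$ outside $S$ with modulus below $b$. Round each entry of $v-e$ toward zero to a multiple of $\varepsilon$, and call the result $\bar v$. Put
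$$\bar r=\frac{y-A\bar v}{\sqrt M},\qquad\Lambda=\Lambda(e),\qquad k=\min_j\inf_{0<t<b}\frac{u_j(t)}{\sqrt{\eta_j}\,t}.$$
By (A3), we have $k\ge1/C$, $\Lambda\le C$, $\|e\|^2\le C\delta M$ and $u(e)\ge Mk\Lambda$. By (11), $v-e$ has at most $CM/b^2$ non-zero entries. Lemma 1(i) then gives
$$\|A(v-e-\bar v)\|\le C\varepsilon\sqrt M/b^2\le C\delta\sqrt M .$$
Hence $\|\bar r\|\le C$, and
$$\frac{\mathcal E(v)}M\ge\frac{\|\bar r-Ae/\sqrt M\|^2}{2\lambda}+k\Lambda+\frac{u(v_S)+u(\bar v_{S^c})}M-C\delta.\tag{15}$$

**Step 2: Small entries.** Let $\chi\ge2\Lambda/k$ and $f=Q(\chi)\bar r$. By Lemma 1(ii),
$$\frac{f^{\mathsf T}Ae}{\sqrt M}\le\sqrt2\,\Lambda\|f\|_\Sigma+C\delta\le\frac\chi2\|f\|_\Sigma^2+\frac{k\Lambda}2+C\delta .$$
The inequality $\|r\|^2/(2\lambda)\ge f^{\mathsf T}r-\lambda\|f\|^2/2$, valid for every $r$, now yields
$$\frac{\|\bar r-Ae/\sqrt M\|^2}{2\lambda}+k\Lambda\ge\frac12\bar r^{\mathsf T}Q(\chi)\bar r+\frac{k\Lambda}2-C\delta.\tag{16}$$

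**Step 3: Ordering the other false positives.** Call a non-zero entry of $\bar v_{S^c}$ *regular* if its modulus is at most $1/\delta$, and *large* otherwise. Assign to each regular entry a pair $(\gamma,\psi)\in\mathcal P_{j(n)}$ which gives equality at $\bar v_n$, by a fixed rule depending only on $j(n)$ and $|\bar v_n|$. Assign $(1/\delta,0)$ to each large entry. Then $\gamma$ ranges over a finite set of positive numbers which does not depend on $N$. Let $\gamma_{\max}$ be its largest element.

List these entries as $n_1,\dots,n_m$ so that $\gamma_1\ge\dots\ge\gamma_m$, breaking ties by index. There are at most $C\delta^2M$ large entries, so
$$\frac1M\sum_{i=1}^m\big(\eta_{n_i}\gamma_i+\psi_i\bar v_{n_i}^2\big)\le\frac{u(\bar v_{S^c})}M+C\delta.\tag{17}$$
Put $\Delta_i=\bar v_{n_i}^2/(M\gamma_i)$. Let $\chi_0$ be the least multiple of $\varepsilon$ which is at least $2\Lambda/k+\sum_i\Delta_i$. It belongs to a finite set $\mathcal X$ which does not depend on $N$. Define
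$$\chi_i=\chi_{i-1}-\Delta_i,\qquad r_0=\frac{y-A\bar v_S}{\sqrt M},\qquad r_i=r_{i-1}-\frac{\bar v_{n_i}a_{n_i}}{\sqrt M},\qquad Y_i=\frac12r_i^{\mathsf T}Q(\chi_i)r_i .$$
Then $r_m=\bar r$ and $0\le\chi_m-2\Lambda/k\le\varepsilon$.

**Step 4: The martingale.** Condition on $x$, $z$ and $A_S$. Regard $\bar v$ as a fixed grid vector, and $\chi_0\in\mathcal X$ as any fixed value with $\chi_m\ge0$. The increment $r_i-r_{i-1}$ is independent of the past and has law $\mathcal N(0,\gamma_i\Delta_i\Sigma/K)$. Since $Q(\chi_i)^{-1}+\Delta_i\Sigma=Q(\chi_{i-1})^{-1}$, Gaussian integration gives
$$\mathbb E\big[e^{-KY_i/\gamma_i}\mid r_0,\dots,r_{i-1}\big]=\Big(\frac{\det Q(\chi_{i-1})}{\det Q(\chi_i)}\Big)^{1/2}e^{-KY_{i-1}/\gamma_i}.$$
Set
$$\xi_i=\frac{Y_{i-1}-Y_i}{\gamma_i}+\int_{\chi_i}^{\chi_{i-1}}\nu_K(\chi)\,d\chi .$$
Then $\exp(K\sum_{i\le l}\xi_i)$ is a martingale in $l$ with mean one. By Markov's inequality and $K/M=L$,
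$$\mathbb P\Big(\sum_{i\le m}\Big(\xi_i-\frac{\eta_{n_i}}M\Big)>\frac\delta{\gamma_{\max}}\Big)\le\exp\Big(-L\sum_{i\le m}\eta_{n_i}-\frac{K\delta}{\gamma_{\max}}\Big).$$
Each support of size $O(M)$ carries $e^{O(M)}$ grid vectors with $\|\bar v\|^2\le CM$. By (10), whp the event above occurs for no such $\bar v$ and no $\chi_0$.

Deleting the last entries of the list produces another grid vector, with the same initial $\xi_i$ when $\chi_0$ is kept. So whp all partial sums of $\xi_i-\eta_{n_i}/M$ are at most $\delta/\gamma_{\max}$, for all $\bar v$ and $\chi_0$. The $\gamma_i$ are nonincreasing, so summation by parts gives
$$\sum_i\gamma_i\big(\xi_i-\eta_{n_i}/M\big)\le\delta .$$
Combining this with (17) and $\psi_i\bar v_{n_i}^2/M=\gamma_i\psi_i\Delta_i$, we obtain
$$Y_m+\frac{u(\bar v_{S^c})}M\ge Y_0+\sum_{i=1}^m\int_{\chi_i}^{\chi_{i-1}}\gamma_i\big(\nu(\chi)+\psi_i\big)\,d\chi-C\delta.\tag{18}$$
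Here we replaced $\nu_K$ by $\nu$, which is allowed because $\sum_i\gamma_i\Delta_i\le C$.

**Step 5: Collecting terms.** Let $\mathcal I$ be the union of $[0,2\Lambda/k]$ and the intervals $(\chi_i,\chi_{i-1}]$ of the regular entries. Its complement in $[0,\chi_0]$ has length at most $C\delta$. To each $\chi\in\mathcal I$ attach an affine function $P_\chi\ge W$ on $(0,2\nu(0)]$, as follows.

- On the interval of a regular entry, $P_\chi(\nu)=\gamma_i(\nu+\psi_i)$.
- On $[0,2\Lambda/k]$, $P_\chi$ is the constant $(k+Cb)^2/4$. It dominates $W$ by (9), and its integral over this interval is at most $k\Lambda/2+C\delta$.

Define the nonnegative remainders
$$\Omega(\chi)=P_\chi(\nu(\chi))-W(\nu(\chi)),$$
$$\omega_n=\nu(\chi_0)(x_n-v_n)^2+u_{j(n)}(v_n)-m_{j(n)}(x_n;\theta(\chi_0)).$$
Combine (15), (16) at $\chi=\chi_m$, and (18). Evaluate $Y_0$ by Lemma 1(iii), and apply the law of large numbers to $m_j$, for the finitely many $\chi_0\in\mathcal X$. Replacing $\bar v_S$ by $v_S$ in $Y_0$ costs at most $C\varepsilon$. The result is
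$$\frac{\mathcal E(v)}M\ge\Psi(\chi_0)+\frac1M\sum_{n\in S}\omega_n+\int_{\mathcal I}\Omega(\chi)\,d\chi+\frac{\nu(\chi_0)}M\sum_{n\text{ large}}\bar v_n^2-C\delta.\tag{19}$$

### 5.4. Proof of Theorems 1 and 2

All limits below are in probability. Let $\delta\to0$ so slowly that (14) and (19) still hold whp. Together they give $\inf\mathcal E/M\to\min\Psi$.

Now take $v=\hat x$. Then $\Psi(\chi_0)\to\min\Psi$, and the three remainders in (19) tend to zero. Let $\hat\chi$ be a minimizer of $\Psi$ nearest to $\chi_0$. Then $\chi_0-\hat\chi\to0$. In particular, whp $\chi_0\le\chi_{\max}$ for a constant $\chi_{\max}$.

**Entries on the support.** By (11), we still have $M^{-1}\sum_S\omega_n\to0$ when $\chi_0$ is replaced by $\hat\chi$ in the definition of $\omega_n$. Write $\nu=\nu(\hat\chi)$ and $g=g_{j(n)}(\cdot\,;\theta(\hat\chi))$. For $0<h<1$, the optimality of $g(x_n\pm h)$ at the inputs $x_n\pm h$ gives
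$$\omega_n\ge\pm2\nu h\,\big(\hat x_n-g(x_n\pm h)\big).$$
Since $g$ is nondecreasing, it follows that
$$|\hat x_n-g(x_n)|\le\frac{\omega_n}{2\nu h}+g(x_n+h)-g(x_n-h).$$
By the Glivenko–Cantelli theorem and truncation, the law of large numbers holds uniformly over monotone functions bounded by $1+|x|$. Hence
$$\frac1M\sum_{n\in S}|\hat x_n-g(x_n)|\le\sum_j\kappa_j\int|x|\,|q_j(x-h)-q_j(x+h)|\,dx+o_P(1).$$
The integrals vanish as $h\to0$, so the left side tends to zero.

We also have $|\hat x_n-g(x_n)|\le2|x_n|+\sqrt{\omega_n/\nu}$. For every $B>0$, this gives
$$(\hat x_n-g(x_n))^2\le4B\,|\hat x_n-g(x_n)|+8x_n^2\,\mathbf 1\{|x_n|>B\}+2\omega_n/\nu .$$
Averaging and letting $B\to\infty$ proves Theorem 2(a).

The empirical version of $d_j(\theta)$ is monotone in $\theta$ and has a continuous limit. It therefore converges uniformly on compact sets. This yields the sum in (6).

**Entries off the support.** The small entries have energy $o_P(M)$ by Step 1, and the large entries have energy $o_P(M)$ by (19). Rounding changes each regular or large entry by at most $\varepsilon$, which is at most a fraction $\delta$ of its modulus.

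Let $\gamma(\chi)$ be the slope of $P_\chi$. On the interval of a regular entry, let $j(\chi)$ be the block of that entry. On $[0,2\Lambda/k]$, where the slope is zero, let $j(\chi)$ be a critical block. Since $\bar v_{n_i}^2/M=\gamma_i\Delta_i$,
$$\frac1M\sum_{n\notin S}w_{j(n)}\hat x_n^2=\int_{\mathcal I}w_{j(\chi)}\,\gamma(\chi)\,d\chi+o_P(1).\tag{20}$$

Take $0<h<\nu(\chi_{\max})/2$, and evaluate $P_\chi\ge W$ at $\nu\pm h$, where now $\nu=\nu(\chi)$. By concavity,
$$|\gamma(\chi)-W'(\nu)|\le\frac{\Omega(\chi)}h+\frac{2W(\nu)-W(\nu+h)-W(\nu-h)}h .$$
The last fraction is bounded, and it tends to zero with $h$ for all but countably many $\chi$. Letting $N\to\infty$ and then $h\to0$ gives
$$\int_{\mathcal I}\big|\gamma(\chi)-\Gamma(\theta(\chi))\big|\,d\chi\to0.\tag{21}$$
Moreover, $\Omega(\chi)\ge W_{j(\chi)}(\nu)-W(\nu)$. There are finitely many blocks, so the set of $\chi\in\mathcal I$ for which $j(\chi)$ is not critical has length tending to zero. The length of $[0,\chi_0]\setminus\mathcal I$ also tends to zero. Thus (20) and (21) give the integral in (6), which proves Theorem 1.

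Finally, let $u_j(v)=c_j|v|^p$ with $0<p<1$. A regular entry in a critical block has
$$\gamma=(1-p/2)\,c_*\big(|\bar v_n|/\sqrt{\eta_n}\big)^p .$$
The infimum defining $t_j$ is attained at $v=\beta_pt_j$, where $v^{2-p}=2(1-p)\theta c_j$. Hence (8) can be written as
$$\Gamma=(1-p/2)\,c_*\big(\beta_p\sqrt{2T}\big)^p .$$
By (21), the normalized magnitude attached to $\chi$ therefore converges in measure to $\beta_p\sqrt{2T(\theta(\chi))}$. Inserting $\varphi$ in place of $w$ in (20) proves Theorem 2(b). ∎

## 6. Conclusion

In the sparse limit (A1), MAP estimation with the matrices of (A2) and the penalties of (A3) reduces to the minimization of one scalar potential. The estimate acts on the support as a block-dependent scalar estimator, and its false positives add an explicit term to the distortion. For positive amplitude densities, this identifies the optimal $\ell_p$ weights. For flat spectra and $\sigma>0$, it also orders the exponents $p$. The results hold in probability. They do not cover fixed sparsity factors or matrices without rotational invariance, and they give no efficient method for finding the minimizer.

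## References

[1] A. Bereyhi and R. R. Müller, "Maximum-a-posteriori signal recovery with prior information: Applications to compressive sensing," *Proc. IEEE ICASSP*, 2018.

[2] S. Rangan, A. K. Fletcher and V. K. Goyal, "Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[3] A. Bereyhi, R. R. Müller and H. Schulz-Baldes, "Statistical mechanics of MAP estimation: General replica ansatz," *IEEE Trans. Inf. Theory*, 2019.

[4] L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long, "Does $\ell_p$-minimization outperform $\ell_1$-minimization?" *IEEE Trans. Inf. Theory*, 2017.

[5] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, "Weighted $\ell_1$ minimization for sparse recovery with prior information," *Proc. IEEE ISIT*, 2009.

[6] T. Tanaka and J. Raymond, "Optimal incorporation of sparsity information by weighted $\ell_1$ optimization," *Proc. IEEE ISIT*, 2010.

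[7] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," *IEEE Trans. Inf. Theory*, 2016.

[8] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, 2012.

[9] C. Gerbelot, A. Abbara and F. Krzakala, "Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices," *Proc. COLT*, 2020.

[10] M. Vilucchio et al., "Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula," arXiv preprint, 2025.

[11] S. X. Liu, T. Adhikari and P. Pandit, "Precise asymptotics of non-convex M-estimators," arXiv:2611.30798, 2026.

[12] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high-dimensional sparse estimation problems," *Statist. Sci.*, 2012.

[13] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, 2022.

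[14] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *Proc. COLT*, 2019.

[15] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1992.

[16] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, 1985.

[17] R. Venkataramanan, T. Sarkar and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, 2014.

[18] A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian," *Proc. IEEE FOCS*, 2019.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[20] E. J. Candès, J. K. Romberg and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, 2006.
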